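# The assignment problem on a line and a circle, one level at a time

Claude

*Autonomous unpublished manuscript*

Let $S$ (the sources) and $T$ (the destinations) be disjoint finite sets of points on a line segment or a circle, with $|S|\ge|T|$. An *assignment* is an injection $Q:T\to S$. Its *cost* is the sum of the distances from $t$ to $Q(t)$, measured along the segment or circle. Karp and Li [1] showed that, when the points are given in order, a cheapest assignment can be found with $O(|S|)$ additions and comparisons. They also gave formulas for its cost and its unused sources.

We give a short, self-contained proof of these results. The cost of any assignment is at least the area between a height function and a nondecreasing staircase. Cut this area into horizontal strips. Each strip pays for a pairing of the points that belong to it, and these pairings together form an assignment.

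The proof in [1] uses an exchange argument to locate the unused sources. It then shows that sources chosen separately at different heights occur in the right order, and on the circle it searches over a circulation parameter. The simplest earlier treatment we know is that of Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [2]. They use exchanges to obtain an optimal matching without crossings, and deduce that the problem splits into alternating chains; see also Buss and Yianilos [3]. Our algorithm is essentially this chain algorithm, and our contribution is the proof. It needs no exchange or uncrossing argument, no ordering lemma, and no search over circulations.

The ingredients are familiar. The height function and the flow bound (1) come from [1], and the strip count (2) is a form of the telescoping sum used there. Treating an $L^1$ problem one threshold at a time is standard; see, for example, [4]. A level-by-level minimization on the line, with a proof that the minimizers are ordered, also appears in recent work on online matching [5]. Unrolling the circle is used for balanced transport in [6].

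## 1. The linear case

Let the points lie in $(0,X)$, and put

$$e=|S|-|T|,\qquad H(x)=|S\cap(0,x]|-|T\cap(0,x]|\quad(0\le x\le X).$$

For an integer $k$, *level $k$* is the set of points at which $H$ jumps between $k-1$ and $k$. The levels partition $S\cup T$. Sources and destinations alternate along each level, since they are the points where $H$ enters and leaves the range $[k,\infty)$. To *pair off* an even number of points is to match the first with the second, the third with the fourth, and so on.

Given any assignment $Q$, move one item from $Q(t)$ to $t$ for each $t\in T$. Let $f(x)$ be the net number of items crossing $x$ to the right, taken to be right-continuous. It rises by 1 at each used source and falls by 1 at each destination. Thus $G=H-f$ rises by 1 at each unused source and is otherwise constant. We call $G$ the *staircase* of $Q$. At least $|f(x)|$ items cross $x$, so

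$$\operatorname{cost}(Q)\ \ge\ \int_0^X|H-G|\,dx. \tag{1}$$

For any integer-valued step function $G$, let

$$D_k(G)=\{x:\text{exactly one of }H(x),\,G(x)\text{ is at least }k\}.$$

Each $x$ lies in exactly $|H(x)-G(x)|$ of these sets. Writing $\lambda$ for length, we have

$$\int_0^X|H-G|\,dx=\sum_{k\in\mathbb Z}\lambda\big(D_k(G)\cap[0,X]\big). \tag{2}$$

### The case $e=0$

**Theorem 1:** On a segment with $e=0$, pairing off every level gives an optimal assignment. Its cost is $\int_0^X|H|\,dx$.

**Proof:** Every assignment has staircase $0$. The set $D_k(0)$ contains neither $0$ nor $X$, and its boundary is level $k$. So its intervals pair off level $k$, at cost $\lambda(D_k(0))$. By (2), these pairings attain the bound (1). □

### The case $e>0$

For $1\le k\le e$ we have $H(0)<k\le H(X)$, so level $k$ begins and ends with a source. Define

$$C_k(y)=\lambda\{x<y:H(x)\ge k\}+\lambda\{x\ge y:H(x)<k\}.$$

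This is $\lambda(D_k(G))$ for any nondecreasing $G$ that first reaches $k$ at $y$.

**Lemma 1:** Suppose level $k$ is $s_0<t_1<s_1<\dots<t_m<s_m$, where the $s_i$ are sources. Then $C_k$ has a minimum, and every minimizer is one of the $s_i$. Moreover, $C_k(s_i)$ is the cost of omitting $s_i$ and pairing off the rest of the level.

**Proof:** We have $H\ge k$ exactly on the intervals $[s_{j-1},t_j)$ and from $s_m$ onward. The continuous function $C_k$ has slope $+1$ there and slope $-1$ elsewhere, which proves the claims about its minimum. The same description gives

$$C_k(s_i)=\sum_{j\le i}(t_j-s_{j-1})+\sum_{j>i}(s_j-t_j). \tag{3}$$

This is the cost of the stated pairing. □

**Theorem 2:** On a segment with $e>0$, omit a minimizer of $C_k$ from level $k$ for each $k=1,\dots,e$, and pair off what remains of every level. The resulting assignment is optimal, and its cost is

$$\sum_{k\notin[1,e]}\lambda(D_k(0))+\sum_{k=1}^e\min C_k. \tag{4}$$

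**Proof:** If $k\notin[1,e]$, then $D_k(0)$ contains neither $0$ nor $X$. As in Theorem 1, pairing off level $k$ costs $\lambda(D_k(0))$. With Lemma 1, this shows that the construction is an assignment of cost (4).

The staircase $G$ of any assignment climbs from $0$ to $e$. Hence $D_k(G)=D_k(0)$ for $k\notin[1,e]$. For $1\le k\le e$ we have $\lambda(D_k(G))=C_k(z_k)\ge\min C_k$, where $z_k$ is the point at which $G$ reaches $k$. By (1) and (2), the assignment costs at least (4). □

Karp and Li express the answer through the *profit* of a source $y\in(0,X)$ of level $k$,

$$P(y)=\int_y^X\big(|H(x)-k+1|-|H(x)-k|\big)\,dx.$$

Let $\Pi(k)$ be the largest profit of such a source, and let $y_k^*$ be the leftmost one attaining it. If there is no such source, put $\Pi(k)=-\infty$. The integrand is the slope of $C_k$, so wherever $C_k$ is defined,

$$P(y)=C_k(X)-C_k(y). \tag{5}$$

**Corollary 1** (Theorem 4 and Corollary 1 of [1])**:** On a segment, some optimal assignment leaves exactly $y_1^*,\dots,y_e^*$ unused. Its cost is $\int_0^X|H|\,dx-\sum_{k=1}^e\Pi(k)$.

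**Proof:** By (5) and Lemma 1, $y_k^*$ minimizes $C_k$, and $\min C_k=C_k(X)-\Pi(k)$. Substitute this into (4). Since $C_k(X)=\lambda(D_k(0))$, formula (2) with $G=0$ gives the result. □

## 2. The circular case

Let the circle be $\mathbb R/X\mathbb Z$, with the origin outside $S\cup T$. Unroll it by placing a copy of each point $p$ at $p+jX$ for every integer $j$. Extend $H$ to $\mathbb R$ by $H(x+X)=H(x)+e$, and define the levels and the sets $D_k(G)$ on $\mathbb R$ as before.

Given an assignment, move each item along a shortest arc. The net flow $f$ has period $X$ and jumps just as it did on the segment. So the staircase $G=H-f$ is nondecreasing and satisfies $G(x+X)=G(x)+e$, and (1) and (2) still hold.

### The case $e=0$

Here $H$ is periodic, so we may regard the levels as subsets of the circle. Let $B(k)$ be the length of the part of the circle where $H\ge k$. A nonempty level $k$ cuts the circle into arcs that lie alternately in $\{H\ge k\}$ and $\{H<k\}$. Each of these two families of arcs matches the sources of the level with its destinations.

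**Theorem 3:** On a circle with $e=0$, choosing the family of smaller total length on every nonempty level gives an optimal assignment. Its cost is

$$\sum_k\min\{B(k),\,X-B(k)\}=\min_{h\in\mathbb Z}\int_0^X|H-h|\,dx.$$

**Proof:** The construction costs at most the left side. For constant $h$, the set $D_k(h)$ is $\{H\ge k\}$ or its complement, so by (2) the left side is at most the right side. Every staircase is constant, so by (1) the right side is at most the cost of any assignment. □

### The case $e>0$

Now $H(x)\to\pm\infty$ as $x\to\pm\infty$. Every level is therefore finite, and begins and ends with a source. Define $C_k$ as before, with $x$ and $y$ ranging over $\mathbb R$. Lemma 1 and (5) then apply to every $k$.

**Theorem 4:** On a circle with $e>0$, fix any integer $h$. For $k=h+1,\dots,h+e$, omit a minimizer of $C_k$ from level $k$ and pair off the rest. Read modulo $X$, these pairs form an optimal assignment. Its cost is $\sum_{k=h+1}^{h+e}\min C_k$.

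**Proof:** Translation by $X$ carries level $k$ to level $k+e$. Thus the $e$ chosen levels contain exactly one copy of each point, and the pairs form an assignment. Projecting to the circle does not increase distances, so by Lemma 1 its cost is at most the stated sum.

Let $G$ be any nondecreasing, right-continuous, integer-valued function with $G(x+X)=G(x)+e$. Put $z_k=\min\{x:G(x)\ge k\}$. Since $D_{k+e}(G)=D_k(G)+X$, grouping the terms of (2) by $k$ modulo $e$ gives

$$\int_0^X|H-G|\,dx=\sum_{k=h+1}^{h+e}\ \sum_{j\in\mathbb Z}\lambda\big((D_k(G)+jX)\cap[0,X]\big)=\sum_{k=h+1}^{h+e}C_k(z_k). \tag{6}$$

Apply this to the staircase of any assignment. By (1), that assignment costs at least the stated sum. □

**Corollary 2** (Theorem 6 of [1])**:** On a circle with $e>0$, the optimal cost is

$$\min_{h\in\mathbb Z}\Big[\int_0^X|H-h|\,dx-\sum_{k=h+1}^{h+e}\Pi(k)\Big].$$

For any minimizing $h$, some optimal assignment leaves exactly $y^*_{h+1},\dots,y^*_{h+e}$ unused.

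**Proof:** Taking $G(x)=h+e\lfloor x/X\rfloor$ in (6) gives $\int_0^X|H-h|\,dx=\sum_{k=h+1}^{h+e}C_k(X)$. By (5), the bracket equals $\sum_{k=h+1}^{h+e}C_k(y_k^*)$, or $+\infty$ if one of these $y_k^*$ does not exist. By Theorem 4 it is at least the optimal cost, with equality exactly when each of these $y_k^*$ minimizes $C_k$. In that case Theorem 4 allows us to omit them.

It remains to find an $h$ that gives equality. Let $G$ be the staircase of an optimal assignment, and take $h=G(0)$. Then $z_{h+1},\dots,z_{h+e}$ lie in $(0,X)$. By (1), (6) and Theorem 4, each of these $z_k$ minimizes $C_k$, and so is a source of level $k$. Hence $y_k^*$ exists and also minimizes $C_k$. □

## 3. Computational complexity

The algorithm uses Theorems 1–4 directly and does not need the corollaries.

**Theorem 5:** Let $S$ and $T$ be disjoint, with $|S|\ge|T|$, and let the points of $S\cup T$ be given in order along a segment or circle. An optimal assignment can be found with at most $7|T|$ additions, subtractions and comparisons of lengths, together with $O(|S|)$ operations on indices and pointers.

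**Proof:** One pass through the points, keeping track of $H$, produces the ordered lists $L_k$ of the points of level $k$ in $(0,X)$. The nonempty lists have consecutive indices. These lists are the levels, except on the circle with $e>0$. In that case let $M=\max_{[0,X]}H$ and use the levels $k=M-e+1,\dots,M$. Level $k$ is then the concatenation

$$L_k,\quad L_{k-e}+X,\quad L_{k-2e}+2X,\quad\dots,$$

which ends at the first empty list. The translations need not be performed: the gap between successive points of a level is a difference of two given coordinates, possibly increased by $X$. So in every case a gap costs at most two operations.

On a level that must omit a source, (3) gives

$$C_k(s_i)-C_k(s_{i-1})=(t_i-s_{i-1})-(s_i-t_i).$$

A running sum of these differences locates a minimizer. Each destination accounts for two gaps, two operations to update the sum, and one comparison, making at most seven operations.

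On the circle with $e=0$, computing the numbers $B(k)$ takes at most three operations per destination. Comparing $2B(k)$ with $X$ takes two more for each of the at most $|T|$ nonempty levels.

In all cases, a final pass writes down the pairs. □

**Example.** Take the data of [1]: $X=20$, $S=\{5,6,7,8,11,12,14,18,19\}$ and $T=\{1,2,9,13,15,16,17\}$. With destinations in bold, the lists $L_{-1},\dots,L_3$ are

$$(\mathbf 2,5),\quad(\mathbf 1,6),\quad(7,\mathbf{17},18),\quad(8,\mathbf 9,11,\mathbf{16},19),\quad(12,\mathbf{13},14,\mathbf{15}).$$

On the segment, levels 1 and 2 omit 7 and 11, and the cost is $3+5+1+4+2=15$. On the circle, levels 2 and 3 are

$$(8,\mathbf 9,11,\mathbf{16},19,\mathbf{21},26),\qquad(12,\mathbf{13},14,\mathbf{15},27,\mathbf{37},38,\mathbf{42},45).$$

They omit $26\equiv6$ and $27\equiv7$, and the cost is $8+6=14$.

As in the theorems of [1], each point here supplies or demands one item. We have not treated the extension to multiplicities mentioned at the end of that paper; for this, see [2].
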